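\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\overline{n}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits of Sparse Coercivity for Preconditioned Monomial Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sparse methods for learning polynomial dynamics rely on a dictionary matrix that is coercive on small sets of columns. For scalar equations, Schaeffer, Tran and Ward showed that $s$ distinct positive snapshots give coercivity on all sets of $s$ columns, whatever the degree $p$. We determine how large the coercivity constant can be made by choosing the dynamics, $\ell$ real snapshots, a left preconditioner and a scaling of the columns, subject to spectral norm at most one. For scalar equations and $2\le s\le\ell\le p$, the optimum lies between $(c\ell/p)^{s-1/2}$ and $(C\ell/p)^{s-1/2}$ with absolute constants $c,C>0$. For $n\ge2$ variables, $\nb$ monomials, $s\ge2$ and $ns^2\le\ell\le\nb$, it equals $(\ell/\nb)^{1/2}\min(1,\ell/p)^{s-1}$ up to factors depending on $n$ and $s$. The upper bounds hold for all real data, and they persist when more sources with their own coefficients are added.
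\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A common way to learn an ordinary differential equation from data is to evaluate many candidate monomials on the observed states and to select a few that reproduce the velocities \cite{BPK}. When there are fewer snapshots than candidates, the dictionary matrix has a kernel. The stability of the selection then depends on the sparse coercivity constant, which is the smallest singular value among the submatrices with $s$ columns. Monomials are badly conditioned, so it is natural to try to raise this constant by observing richer dynamics, moving the sample times, rescaling the columns, or preconditioning the system. In this work, we determine how much all of these remedies can achieve together.

In \cite{STW}, Schaeffer, Tran and Ward proposed a group-sparse method for data from several bifurcation regimes. Their convergence analysis uses the reciprocal of the coercivity constant. They showed that in one dimension the constant is positive once there are $s$ distinct positive snapshots, for every degree $p$ \cite[Proposition 3.2]{STW}, and they asked which dynamics give sparse coercivity in general. Their argument gives no estimate of the constant. In other bases, very good estimates are available. In \cite{RW}, Rauhut and Ward showed that a diagonal preconditioner gives the Legendre dictionary the restricted isometry property with $O(s\log^4p)$ random samples. In \cite{STW2}, random bursts and a Legendre transformation were used to learn high-dimensional systems of low degree. Left preconditioners for general sparse regression were studied in \cite{JR}, and changes of basis for the coefficients in \cite{KKMR}.

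The closest negative results concern super-resolution. Following Donoho \cite{Donoho}, Demanet and Nguyen \cite{DN} considered band-limited Fourier columns of unit norm. They showed that, for fixed $s$ and a large super-resolution factor $\mathrm{SRF}$, the sparse coercivity constant has order $\mathrm{SRF}^{-(s-1)}$. Estimates for clustered nodes on the unit circle, with better dependence on $s$, appear in \cite{LL,BG}. For real nodes, Beckermann \cite{Beckermann} proved that the condition number of a full Vandermonde matrix grows exponentially, also after its rows are scaled. The failure of the restricted isometry property in sparse interpolation is discussed in \cite{JLM}. To our knowledge, no earlier bound on the sparse singular values of a real monomial dictionary is uniform over the nodes, the left preconditioner and the column scaling.

We prove such a bound and show that it has the right order. For scalar equations with $\ell$ snapshots and $2\le s\le\ell\le p$, the best constant at unit spectral norm is $(\ell/p)^{s-1/2}$ up to a factor $e^{O(s)}$. Thus $p/\ell$ acts as a super-resolution factor for every real data set, although nothing is assumed to be band-limited. For fixed dimension $n\ge2$ and fixed $s\ge2$, we find the order of the best constant for all $\ell$ between $ns^2$ and the size of the dictionary. The results concern the size of the constant. They do not classify the trajectories for which it is positive.

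Section~\ref{sec:problem} formulates the extremal problem. The upper bounds are in Section~\ref{sec:bounds}, and a scheme that attains them is in Section~\ref{sec:method}. Section~\ref{sec:examples} applies the bounds to the systems considered in \cite{STW}, and Section~\ref{sec:conclusion} concludes. The main estimate is proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

Let $x(t_1),\ldots,x(t_\ell)\in\R^n$ be snapshots of a solution of $\dot x=f(x)$. Fix a degree $p\ge1$ and let $\nb=\binom{n+p}{n}$. The dictionary matrix is
\[
D=\big[\,x(t_k)^\alpha\,\big]_{1\le k\le\ell,\ |\alpha|\le p}\in\R^{\ell\times\nb}.
\]
A \emph{preconditioned dictionary} is a matrix $B=PDW$, where $P$ is any real matrix with $\ell$ columns and $W$ is real, diagonal and invertible. Both may depend on the data. The factor $P$ covers weighting, filtering, quadrature and whitening of the samples. The factor $W$ covers changes of units and normalization of the columns. Neither changes which monomials occur in a model. A non-diagonal change of basis would, and is not considered here.

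The sparse coercivity constant of $B$ is
\[
\delta_s(B):=\min\big\{\|Bu\|_2:\ \|u\|_2=1,\ u\text{ has at most $s$ nonzero entries}\big\}.
\]
As in the thresholding scheme of \cite{STW}, we normalize the spectral norm $\|B\|$ to be at most one. The quantity of interest is
\begin{equation}\label{eq:extremal}
\boxed{\ \delta^*_s(n,p,\ell):=\sup\big\{\delta_s(PDW):\ \|PDW\|\le1\big\}\ }
\end{equation}
where the supremum is over $P$, $W$ and all choices of $\ell$ points in $\R^n$. Our upper bounds do not require the points to lie on a trajectory. Our constructions use points on a single trajectory.

To see the difficulty, take $n=1$ and $\ell$ distinct positive snapshots. For any set $S$ of $\ell$ exponents, the submatrix $D_S$ is invertible, and $P=D_S^{-1}$ makes those columns orthonormal. A preconditioner can therefore remove the near-dependence among any prescribed $\ell$ monomials. The support of a nearly null vector has to be found after $P$ is given.

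\section{Coercivity Bounds}\label{sec:bounds}

The bounds come from a statement about vector-valued exponential sums. It assumes nothing about the size or the spacing of the exponents.

\begin{proposition}[General bound]\label{prop:main}
There is an absolute constant $C_0$ with the following property. Let $2\le s\le\ell$, and let
\[
a_j=\sum_{k=1}^{\ell}e^{\lambda_kj}\,v_k,\qquad j=0,\ldots,N-1,
\]
with $\lambda_k\in\R$ and $v_k\in\R^q$. Then for at least $N/100$ indices $j$, the vector $a_j$ lies within distance
\[
(C_0\ell/N)^{s-1}\,\|a_j\|_2
\]
of the span of at most $s-1$ of the vectors $a_i$, $i\ne j$.
\end{proposition}

We call these indices \emph{redundant}. Multiplying the $a_j$ by nonzero scalars does not change which indices are redundant. The proof is given in the Appendix.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ such that, for all $n,p\ge1$ and $2\le s\le\ell$, every preconditioned dictionary built from $\ell$ real snapshots with $\|B\|\le1$ satisfies
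\begin{equation}\label{eq:upper}
\delta_s(B)\le\beta_s(\ell):=\sqrt{\frac{\ell}{\nb}}\ \min\left\{1,\ 2^{n/2}\left(\frac{C_1\ell}{p}\right)^{s-1}\right\}.
\end{equation}
If instead the columns of $B$ have unit norm, then $\delta_s(B)\le(C_1\ell/p)^{s-1}$.
\end{theorem}

\begin{proof}
Suppose $\|B\|\le1$. Since $B$ has rank at most $\ell$, its squared column norms sum to at most $\ell$. The shortest column gives $\delta_s(B)\le(\ell/\nb)^{1/2}$. Taking $C_1\ge4$, we may now assume $p\ge4$.

Let $N=\lfloor p/4\rfloor\ge p/8$. For each $\alpha'=(\alpha_2,\ldots,\alpha_n)$ with $|\alpha'|\le p/2$, consider the monomials
\[
x_1^{2j+2}\,x_2^{\alpha_2}\cdots x_n^{\alpha_n},\qquad j=0,\ldots,N-1.
\]
The corresponding columns of $PD$ have the form in Proposition~\ref{prop:main}, with $\lambda_k=\log x_1(t_k)^2$. A snapshot with $x_1(t_k)=0$ contributes $v_k=0$.

Halving each entry of a multi-index and rounding down shows that there are at least $2^{1-n}\binom{n-1+p}{n-1}\ge2^{1-n}\nb/(p+1)$ choices of $\alpha'$. Hence at least $2^{-n}\nb/800$ columns of $B$ are redundant within their own family. One of them has squared norm at most $800\cdot2^n\ell/\nb$. Subtracting its approximation by the other columns gives an $s$-sparse vector $u$, with one entry equal to $1$, such that
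\[
\|Bu\|_2\le(800\cdot2^n\ell/\nb)^{1/2}\,(8C_0\ell/p)^{s-1}.
\]
This proves Equation~\eqref{eq:upper}. For unit columns, use any redundant column.
\end{proof}

In the model of \cite{STW} there are $m$ sources. Source $i$ has $\ell_i$ snapshots and its own coefficients, and the full dictionary is block diagonal with blocks $D^{(i)}$. A stacked coefficient vector is \emph{$s$-group-sparse} if it uses at most $s$ monomials over all sources. The bound persists in this model, even when $P$ mixes the sources.

\begin{corollary}\label{cor:group}
Let $B=P\,\mathrm{diag}(D^{(1)},\ldots,D^{(m)})\,W$ with $\|B\|\le1$, and fix a source $i$.
\begin{enumerate}
\item If $2\le s\le\ell_i$, then some $s$-group-sparse unit vector $u$ has $\|Bu\|_2\le\beta_s(\ell_i)$.
\item If $2\le 2s\le\ell_i$, then every estimator of an $s$-group-sparse vector $u$ from $Bu+e$, where $\|e\|_2\le\sigma$, has worst-case $\ell^2$ error at least $\sigma/\beta_{2s}(\ell_i)$.
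\end{enumerate}
\end{corollary}

\begin{proof}
The columns of $B$ that belong to source $i$ form a preconditioned dictionary of norm at most one. Theorem~\ref{thm:upper} gives (1). For (2), take the vector from (1) at sparsity $2s$, scale it to norm $2\sigma/\beta_{2s}(\ell_i)$, and write it as $u'-u''$ with both terms $s$-group-sparse. The data $B(u'+u'')/2$ lie within $\sigma$ of both $Bu'$ and $Bu''$. Any estimate is at distance at least $\|u'-u''\|_2/2$ from one of $u',u''$.
\end{proof}

\section{Sampling and Preconditioning Method}\label{sec:method}

The bound is attained by tightly clustered snapshots whose rows are then orthonormalized. In several variables, we combine a few substitutions that reduce the problem to one variable, as is done in identity testing for sparse polynomials \cite{KS}.

\medskip
\noindent\fbox{%
\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
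\underline{\textbf{Clustered Sampling with Row Orthonormalization}}

\medskip
Given: $n,p,s,\ell$ and a small $h>0$.

\medskip
\textbf{If $n=1$:} take $\ell$ distinct snapshots within distance $h$ of a state $x_*\neq0$, and set $W=\mathrm{diag}(x_*^{-j})$.

\medskip
\textbf{If $n\ge2$:} set $g=\lceil(\ell/p)^{1/(n-1)}\rceil$, $\ell'=\lfloor\ell/(ns)\rfloor$ and $W=I$. Take distinct $\lambda_1,\ldots,\lambda_\ell\in(0,h)$ and labels $b_k\in\{g,\ldots,g+ns-1\}$, with each label used at least $\ell'$ times. Take the snapshots
\[
\big(e^{\lambda_k},\ e^{\lambda_kb_k},\ \ldots,\ e^{\lambda_kb_k^{n-1}}\big),\qquad k=1,\ldots,\ell.
\]

\textbf{Return} $B=PDW$, where the rows of $B$ are an orthonormal basis of the row space of $DW$.
\end{minipage}}
\medskip

For $n=1$, such snapshots exist on every nonconstant trajectory. For $n\ge2$, the snapshots have distinct first coordinates, so they lie on a polynomial curve $x_i=\phi_i(x_1)$, $2\le i\le n$. This curve is a trajectory of the polynomial system $\dot x_1=1$, $\dot x_i=\phi_i'(x_1)$.

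The analysis uses a Lagrange polynomial multiplied by a localized kernel. This device is standard in super-resolution; see \cite{LL}.

\begin{proposition}\label{prop:dual}
Let $2\le s\le\ell\le N$. Let $j\in\{0,\ldots,N-1\}$, and let $Z$ be a set of at most $s-1$ integers different from $j$. There is a polynomial $Q$ of degree less than $\ell$ with $Q(j)=1$, $Q|_Z=0$ and
\[
\Big(\sum_{i=0}^{N-1}Q(i)^2\Big)^{1/2}\le(C_2N/\ell)^{s-1/2},
\]
where $C_2$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $d$ be the largest odd integer with $d\le\ell/s$, and let $\rho=N/d$. Then $s\le\rho\le3sN/\ell$. The identity $K(\sin\theta)=\sin(d\theta)/(d\sin\theta)$ defines a polynomial $K$ of degree $d-1$. It satisfies $K(0)=1$ and $|K(y)|\le\min(1,1/(d|y|))$ on $[-1,1]$. Set
\[
Q(y)=K\Big(\frac{y-j}{N}\Big)^s\ \prod_{z\in Z}\frac{y-z}{j-z}.
\]
Its degree is at most $sd-1<\ell$.

Let $0\le i<N$ and $r=|i-j|$. The $k$-th closest element of $Z$ is at distance at least $k/2$ from $j$. Therefore the product over $Z$, evaluated at $i$, has modulus at most
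\[
\prod_{k=1}^{s-1}\Big(1+\frac{2r}{k}\Big)\le\frac{(s+2r)^{s-1}}{(s-1)!}\le e^s\Big(\frac{3\rho}{s}\Big)^{s-1}\max(1,r/\rho)^{s-1}.
\]
It follows that $|Q(i)|\le e^s(9N/\ell)^{s-1}\min(1,\rho/r)$. Finally, $\sum_{r\in\mathbb Z}\min(1,\rho^2/r^2)\le5\rho\le15sN/\ell$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $s\ge2$.
\begin{enumerate}
\item There are absolute constants $c,C>0$ such that, for $s\le\ell\le p$,
\[
(c\ell/p)^{s-1/2}\le\delta_s^*(1,p,\ell)\le(C\ell/p)^{s-1/2}.
\]
\item For $n\ge2$ and $ns^2\le\ell\le\nb$, with implied constants depending only on $n$ and $s$,
\[
\delta_s^*(n,p,\ell)\asymp\sqrt{\ell/\nb}\ \min(1,\ell/p)^{s-1}.
\]
\end{enumerate}
In both cases, the scheme above attains the lower bound for all sufficiently small $h$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, suppose that for every set $S$ of at most $s$ columns and every $\alpha\in S$ there is a vector $w$ such that
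\begin{equation}\label{eq:certificate}
w_\alpha=1,\qquad w|_{S\setminus\{\alpha\}}=0,\qquad\|w\|_2\le M,
\end{equation}
and such that the distance from $w$ to the row space of $DW$ tends to zero with $h$. There are finitely many pairs $(S,\alpha)$. So for small $h$, each $w$ is within $1/(2\sqrt s)$ of some $\tilde w$ in the row space, and $\|\tilde w\|_2\le2M$. Given a unit vector $u$ supported on $S$, choose $\alpha$ with $|u_\alpha|\ge1/\sqrt s$. Since $\|Bu\|_2$ is the norm of the projection of $u$ onto the row space,
\[
\|Bu\|_2\ge\frac{|\langle u,\tilde w\rangle|}{\|\tilde w\|_2}\ge\frac{1}{4\sqrt s\,M}.
\]

For $n=1$, the rows of $DW$ are $(e^{\lambda_kj})_{j=0}^p$ with $\lambda_k=\log(x(t_k)/x_*)$. As $h\to0$, their divided differences of order $r<\ell$ in $\lambda$ converge to $(j^r/r!)_j$. Hence we may take $w_j=Q(j)$, with $Q$ from Proposition~\ref{prop:dual} and $N=p+1$. This proves (1).

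For $n\ge2$, write $\theta_b=(1,b,\ldots,b^{n-1})$. For $\alpha'\neq\alpha$, the equation $\theta_b\cdot(\alpha-\alpha')=0$ has at most $n-1$ solutions $b$. So for one of the $ns$ labels, $\theta_b\cdot\alpha$ differs from $\theta_b\cdot\alpha'$ for all other $\alpha'\in S$. The rows with this label are $(e^{\lambda_k\theta_b\cdot\gamma})_{|\gamma|\le p}$. As before, we may take $w_\gamma=Q(\theta_b\cdot\gamma)$ for any $Q$ of degree less than $\ell'$.

The integers $\theta_b\cdot\gamma$ lie in $[0,N)$, where $N=(nsg)^{n-1}p+1\asymp\max(p,\ell)$, and $s\le\ell'\le N$. The value of $\theta_b\cdot\gamma$ determines $\gamma_1$ modulo $b$. Once $\gamma_1$ is chosen, it determines $\gamma_2$ modulo $b$, and so on, until $\gamma_n$ is determined exactly. Each value is therefore taken at most $(p/g+1)^{n-1}$ times. This is $O(\nb/N)$, because $\ell\le\nb\le(2p)^n$ gives $g\le4p$, and $p^n\le n!\,\nb$. Proposition~\ref{prop:dual} now gives Equation~\eqref{eq:certificate} with
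\[
M\asymp\sqrt{\nb/N}\,(N/\ell)^{s-1/2}\asymp\sqrt{\nb/\ell}\ \max(1,p/\ell)^{s-1}.\qedhere
\]
\end{proof}

The norm of $P$ grows as $h\to0$, so this scheme amplifies unstructured noise in the velocities. Its purpose is to show that Theorem~\ref{thm:upper} has the right order.

\section{Examples}\label{sec:examples}

The following are consequences of the theorems for underdetermined dictionaries. The experiments in \cite{STW} use many more snapshots than the degree, and the factor $(C_1\ell/p)^{s-1}$ places no restriction on them.

\medskip
\noindent\textbf{Logistic Equation.} The law $\dot x=\alpha x(1-x)$ has two terms, so separating it from other two-term laws involves $\delta_4$. On any nonconstant trajectory, and for $4\le\ell\le p$, the best value over all sample times and preconditioners has order $(\ell/p)^{7/2}$. By Corollary~\ref{cor:group}, the worst-case error over two-term laws is at least of order $\sigma(p/\ell)^{7/2}$. This holds however many sources with $\ell$ snapshots each are observed.

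\medskip
\noindent\textbf{Lorenz 3D.} The second component has three terms, and $\nb\asymp p^3$. For $6\le\ell\le p$ and $\|B\|\le1$, Theorem~\ref{thm:upper} gives $\delta_6(B)=O(\ell^{11/2}p^{-13/2})$. This holds on the chaotic attractor as well as near a limit cycle. We do not claim that Lorenz trajectories attain this order.

\medskip
\noindent\textbf{Other Dictionaries.} Proposition~\ref{prop:main} applies to decaying exponentials $e^{-jht}$. It also applies to Gaussian translates, since
\[
e^{-(t-jh)^2}=e^{-t^2}\,(e^{2ht})^j\,e^{-j^2h^2}.
\]
Consider $N$ such candidates, $0\le j<N$, sampled at any $\ell$ real points. After any left preconditioning and normalization of the columns, $\delta_s\le(C_0\ell/N)^{s-1}$ for $2\le s\le\ell$, whatever the spacing $h$.

\section{Conclusion}\label{sec:conclusion}

We bounded the sparse coercivity constant of real monomial dictionaries uniformly over the data, the left preconditioner and the column scaling, and we gave matching constructions in the ranges of Theorem~\ref{thm:sharp}. The degree-independent coercivity proved in \cite{STW} therefore has no degree-independent quantitative form. For scalar equations with $2\le s\le\ell\le p$, it can be improved to $(\ell/p)^{s-1/2}$, up to a factor exponential in $s$, and no further. The absolute constants in the proof are large. Their best values, and the best dependence on $n$ and $s$ when $n\ge2$, remain open.

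\section{Appendix}

\noindent Proof of Proposition~\ref{prop:main}.

\medskip
We extend $a_j$ to an entire function of $j$ and follow the growth rate of a smoothed version of its norm. Where this rate changes slowly, a finite difference of order $s-1$ is small. Where it changes quickly, typically fewer than $s$ exponents are close to it. Those exponents can be annihilated exactly, and the others are negligible.

Three classical ideas are used. The bound on the variation of the argument in Part 2 goes back to P\'olya; see \cite{Voorhoeve}. Products that vanish at the exponents, as in Part 3, come from M\"untz theory \cite{LK}. The selection in Part 5 is a form of Borel's growth lemma \cite{Hayman}. We also use Descartes' rule: a nonzero real exponential sum with at most $\ell$ terms has fewer than $\ell$ real zeros. Norms of vectors are Euclidean. The letter $C$ denotes absolute constants that do not depend on $C_0$ and may change from line to line.

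\medskip
\noindent\textbf{Part 1: Rescaling and smoothing.} If $N\le C_0\ell$, every index is redundant. We take $C_0\ge5\cdot10^8$ and assume $N>C_0\ell$. Set
\[
J=\lceil2000\,\ell/s\rceil,\qquad L=\lfloor N/(sJ)\rfloor,\qquad R=sL.
\]
Then
\begin{equation}\label{eq:parameters}
\ell\le sJ/2000,\qquad N/2\le RJ\le N,\qquad L\ge N/(5000\,\ell)\ge10^5.
\end{equation}
Merge equal exponents, put $\mu_k=L\lambda_k$, and define
\[
a(z)=\sum_ke^{s\mu_kz}\,v_k,\qquad\text{so that }a_j=a(j/R).
\]
We may assume $a\not\equiv0$. The \emph{grid points} are the numbers $j/R\in[0,J)$. They fall into $J$ \emph{blocks} $[i,i+1)$ with $R$ points each.

For real $x$, define
\[
A(x)^2=\int_\R\|a(x+iy)\|^2e^{-sy^2}\,dy>0,\qquad U(x)=\frac{A'(x)}{sA(x)}.
\]
We have $a(z)e^{sz^2/2}=\int_\R e^{s\xi z}b(\xi)\,d\xi$, where $b(\xi)=\sqrt{s/2\pi}\sum_ke^{-s(\xi-\mu_k)^2/2}v_k$. By Plancherel's theorem,
\[
A(x)^2e^{sx^2}=\frac{2\pi}{s}\int_\R\|b(\xi)\|^2e^{2s\xi x}\,d\xi.
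\]
The right-hand side is smooth and strictly log-convex. Hence
\begin{equation}\label{eq:monotone}
\widetilde U(x):=U(x)+x\quad\text{is strictly increasing.}
\end{equation}
Also, $A(x)^2$ is a real positive semidefinite quadratic form in $(e^{s\mu_kx})_k$. So $A(x)=\|\tilde a(x)\|$ for a real vector-valued exponential sum $\tilde a$ with the same exponents as $a$.

\medskip
\noindent\textbf{Part 2: Smoothing costs little at most grid points.} We show that
\begin{equation}\label{eq:good}
A(x)\le2000\,e^s\|a(x)\|
\end{equation}
at all but at most $0.023\,RJ$ grid points.

Let $u(z)=\sum_kc_ke^{s\mu_kz}\not\equiv0$ have complex coefficients. Take a line $\im z=y$ that contains no zero of $u$. A continuous argument of $u$ on this line has derivative $\im(u'/u)$. It equals $\theta$ modulo $\pi$ exactly at the zeros of the real exponential sum $x\mapsto\im(e^{-i\theta}u(x+iy))$. For all but at most one $\theta\in[0,\pi)$, there are fewer than $\ell$ such zeros. Integrating the count over $\theta$ gives
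\begin{equation}\label{eq:argument}
\int_\R\Big|\im\frac{u'}{u}(x+iy)\Big|\,dx\le\pi\ell.
\end{equation}

Now take $u=\gamma\cdot a$, where $\gamma$ is a standard complex Gaussian vector, and set
\[
G(x)=\mathbb E\int_0^\infty\Big|\im\frac{u'}{u}(x+iy)\Big|\,\frac{dy}{1+y^2}.
\]
By Equation~\eqref{eq:argument}, $\int_\R G\le\pi^2\ell/2\le5\ell$. For almost every $x$, almost surely $u$ has no zero on the line $\re z=x$. On such a line $\partial_y\log|u|=-\im(u'/u)$, and $\mathbb E\log|u(z)|-\log\|a(z)\|$ is constant. Since $\|a(\bar z)\|=\|a(z)\|$, we obtain, for almost every $x$ and all $y$,
\[
\|a(x+iy)\|\le\|a(x)\|\,e^{(1+y^2)G(x)}.
\]
If $G(x)\le s/4$, this gives $A(x)\le e^s\|a(x)\|$. By Markov's inequality, the latter bound fails on a set of measure at most $20\ell/s\le20J/2000$.

To pass to grid points, let $\gamma,\tilde\gamma$ now be independent standard real Gaussian vectors. Consider the random set
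\[
\Omega=\big\{x\in[0,J):\ |\tilde\gamma\cdot\tilde a(x)|>2000\,e^s\,|\gamma\cdot a(x)|\big\}.
\]
Apply Descartes' rule to $\tilde\gamma\cdot\tilde a\pm2000\,e^s\,\gamma\cdot a$. Almost surely $\Omega$ is a union of at most $2\ell$ intervals, so it contains at most $R|\Omega|+2\ell$ grid points.

When $a(x)\ne0$, the ratio $\tilde\gamma\cdot\tilde a(x)/\gamma\cdot a(x)$ is $A(x)/\|a(x)\|$ times a standard Cauchy variable. Thus a point with $A(x)\le e^s\|a(x)\|$ lies in $\Omega$ with probability at most $1/2000$, and $\mathbb E|\Omega|\le21J/2000$. A point that violates Equation~\eqref{eq:good} lies in $\Omega$ with probability at least $1/2$. The number of violating grid points is therefore at most $42RJ/2000+4\ell\le0.023\,RJ$.

\medskip
\noindent\textbf{Part 3: Separating the exponents.} The density of the exponents near $\tau\in\R$ is measured by
\[
\nu(\tau)=\sum_k\log\Big(1+\frac1{(\tau-\mu_k)^2}\Big),\qquad\int_\R\nu\le2\pi\ell.
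\]
Call $\tau$ a \emph{cut} if $\nu(\tau)\le s/32$. We claim that if $\tau$ is a cut, $d>0$ and $|\im z|\le d/2$, then
\begin{equation}\label{eq:cut}
\Big\|\sum_{\pm(\mu_k-\tau)>0}e^{s\mu_kz}v_k\Big\|\le\frac{e^{2s}}{d}\,A(\re z\pm d)\,e^{\mp s\tau d},
\end{equation}
with either the upper or the lower signs throughout.

Define the entire function
\[
F(\xi)=e^{-s(\xi-\tau)^2/32}\prod_k\Big(1-\frac{(\xi-\tau)^2}{(\mu_k-\tau)^2}\Big).
\]
By Bernoulli's inequality, the product has modulus at most $\exp(\nu(\tau)\max(1,|\xi-\tau|^2))$. Hence
\[
|F(\xi)|\le e^{s/32+s(\im\xi)^2/16}.
\]
Let $\eta$ lie on one of the two lines $\tau+(1\pm i)\R$. Then $(\eta-\tau)^2$ is purely imaginary, so $|F(\eta)|\ge1$. The function
\[
H(\xi)=\frac{1-F(\xi)/F(\eta)}{\eta-\xi}
\]
is entire, and $H(\mu_k)=1/(\eta-\mu_k)$. It satisfies
\[
|H(\xi)|\le2e^{s+s(\im\xi)^2/8}\min(1,|\xi-\eta|^{-1}).
\]
This is immediate for $|\xi-\eta|\ge1$. For $|\xi-\eta|<1$, use the maximum principle on the unit disc about $\eta$, together with $(|\im\xi|+2)^2\le2(\im\xi)^2+8$.

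The Paley--Wiener theorem for a strip \cite[Chapter I]{PW} states that a function analytic in a horizontal strip, with bounded $L^2$ norms on horizontal lines, is the Fourier--Laplace transform of a single function, with Plancherel's identity on each line. It gives $H(\xi)=\int_\R\kappa(y)e^{is\xi y}\,dy$, where for every real $\omega$
\[
\frac{2\pi}{s}\int_\R|\kappa(y)|^2e^{-2s\omega y}\,dy=\int_\R|H(\xi+i\omega)|^2\,d\xi\le16\,e^{2s+s\omega^2/4}.
\]
Multiplying by $e^{-s\omega^2}$ and integrating in $\omega$ yields $\int|\kappa(y)|^2e^{sy^2}dy\le3se^{2s}\le e^{4s}$. For real $x$, we have
\[
r_x(\eta):=\sum_k\frac{e^{s\mu_kx}v_k}{\eta-\mu_k}=\sum_kH(\mu_k)e^{s\mu_kx}v_k=\int_\R\kappa(y)\,a(x+iy)\,dy.
\]
By the Cauchy--Schwarz inequality, $\|r_x(\eta)\|\le e^{2s}A(x)$.

Now take $x=\re z+d$, and let $\Gamma$ be the positively oriented boundary of the wedge $|\arg(\eta-\tau)|\le\pi/4$. In this wedge,
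\[
|e^{-s\eta(x-z)}|\le e^{-s\tau d}\,e^{-sd\re(\eta-\tau)/2}.
\]
So the residue theorem applies and gives
\[
\sum_{\mu_k>\tau}e^{s\mu_kz}v_k=\frac1{2\pi i}\int_\Gamma r_x(\eta)\,e^{-s\eta(x-z)}\,d\eta.
\]
The norm of the right-hand side is at most $\frac{4\sqrt2}{2\pi sd}\,e^{2s}A(x)e^{-s\tau d}$. This proves Equation~\eqref{eq:cut} with the upper signs. For the lower signs, use $x=\re z-d$ and the opposite wedge.

\medskip
\noindent\textbf{Part 4: Choosing a block.} Suppose, for a contradiction, that fewer than $N/100\le0.02\,RJ$ indices are redundant. Call a grid point \emph{good} if it satisfies Equation~\eqref{eq:good} and its index is not redundant. At most $0.043\,RJ$ grid points are not good. Hence fewer than $J/8$ blocks contain fewer than $R/2$ good points.

To the block $[i,i+1)$ attach the open interval
\[
\Lambda_i=\big(U(i)+1,\ U(i+1)\big).
\]
It is empty when $\Delta_i:=U(i+1)-U(i)\le1$. We claim that for at least $J/2$ blocks these intervals are pairwise disjoint.

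Let $e_i=\max_{0\le k\le i}U(k)-U(i)$, with $k$ an integer. Then $e_0=0$ and $e_{i+1}=\max(0,e_i-\Delta_i)$. By Equation~\eqref{eq:monotone}, $\Delta_i>-1$, so each step raises $e_i$ by less than $1$. A step with $e_i>1$ and $\Delta_i>1$ lowers it by more than $1$. Since $e_J\ge0$, at most $J/2$ steps are of this kind. For every other block, either $\Lambda_i$ is empty, or $e_i\le1$ and $\Lambda_i$ lies above all earlier intervals. This proves the claim.

Among these blocks, fewer than $J/8$ have $\int_{\Lambda_i}\nu>16\pi\ell/J$. Fewer than $J/8$ have more than $8\ell/J$ exponents $\mu_k$ in $\Lambda_i$. Some block survives all three exclusions. Translate it to $[0,1)$ and write $\Lambda=(U(0)+1,U(1))$. By Equation~\eqref{eq:parameters}, it has the following properties:
\begin{enumerate}
\item[(i)] it contains at least $R/2$ good points;
\item[(ii)] every subinterval of $\Lambda$ of length one contains a cut;
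\item[(iii)] at most $s-1$ exponents $\mu_k$ lie in $\Lambda$.
\end{enumerate}

\medskip
\noindent\textbf{Part 5: Choosing a point.} On $[0,1]$, define
\[
\psi(x)=\min\big\{\widetilde U(x)-\widetilde U(0),\ \widetilde U(1)-\widetilde U(x)\big\}.
\]
This function strictly increases and then strictly decreases. Let $T$ be the largest power of two with $T\le L/800$, so that $T\ge\max(64,L/1600)$.

Discard the grid points within $1/400$ of $0$ or $1$. For each $t\in\{16,32,\ldots,T\}$, also discard those within $1/(100\sqrt t)$ of a solution of $\psi(x)=t$. There are at most two solutions for each $t$, so at most $0.04R+2\log_2L+2\le R/4$ points are discarded. At least $R/4\ge s$ good points remain.

Each remaining point $x_0$ is of one of three types, and the type assigns it a level $t$:
\begin{enumerate}
\item[(a)] $\psi(x_0)<16$, and $t=16$;
\item[(b)] $t<\psi(x_0)<2t$ for a power of two $t$ with $16\le t\le T/2$;
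\item[(c)] $\psi(x_0)>T$, and $t=T$.
\end{enumerate}
Put $\varepsilon=1/(200\sqrt t)$ and $I=[x_0-\varepsilon,x_0+\varepsilon]\subset(0,1)$. Because of the discarded neighborhoods, the inequalities that define the type hold throughout $I$. In types (a) and (b), $\widetilde U$ therefore varies by less than $2t$ on $I$, and $U$ varies by less than $3t$. In types (b) and (c),
\[
U(0)+t-1<U(x)<U(1)-t+1\qquad\text{for }x\in I.
\]

In type (b), use (ii) to choose cuts
\[
\tau_-\in\min_IU-t/2-[0,1],\qquad\tau_+\in\max_IU+t/2+[0,1].
\]
Both intervals lie in $\Lambda$. In type (c), choose cuts $\tau_-\in(U(0)+1,U(0)+2)$ and $\tau_+\in(U(1)-1,U(1))$, the same for all points of this type. In either case,
\begin{equation}\label{eq:margin}
\tau_-+t/2\le U(x)\le\tau_+-t/2\qquad\text{for }x\in I.
\end{equation}
Write $a=a_{\mathrm{near}}+a_{\mathrm{far}}$, where $a_{\mathrm{near}}$ collects the terms with $\tau_-<\mu_k<\tau_+$. By (iii), it has at most $s-1$ terms. In type (a), set $a_{\mathrm{near}}=0$ and $a_{\mathrm{far}}=a$.

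In types (b) and (c), let $|z-x_0|\le\varepsilon/4$ and apply Equation~\eqref{eq:cut} with $d=\varepsilon/2$. Since $(\log A)'=sU$, Equation~\eqref{eq:margin} gives
\[
A(\re z\pm d)\,e^{\mp s\tau_\pm d}\le A(\re z)\,e^{-st\varepsilon/4}.
\]
Therefore
\begin{equation}\label{eq:far}
\|a_{\mathrm{far}}(z)\|\le800\sqrt t\ e^{2s-s\sqrt t/800}A(\re z)\le(C/t)^sA(\re z).
\end{equation}
The last step uses that $t^{3/2}e^{-\sqrt t/800}$ is bounded.

\medskip
\noindent\textbf{Part 6: A redundant good point.} Suppose first that all remaining points are of type (c), and take $s$ of them, $x_1,\ldots,x_s$. By Equation~\eqref{eq:good}, $a(x_i)\ne0$. The vectors $a_{\mathrm{near}}(x_i)/\|a(x_i)\|$ lie in a common space of dimension at most $s-1$. They satisfy a linear relation whose largest coefficient in modulus, say that of $x_1$, equals $1$. By Equations~\eqref{eq:good} and \eqref{eq:far}, the distance from $a(x_1)$ to the span of $a(x_2),\ldots,a(x_s)$ is at most
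\[
2000\,s\,e^s(C/T)^s\|a(x_1)\|\le(C/L)^{s-1}\|a(x_1)\|.
\]

Otherwise, some remaining point $x_0$ is of type (a) or (b), and then $t\le L/1600$. Multiply $a(z)$ by $e^{-sU(x_0)z}$. This shifts $U$, the exponents and the cuts by the same constant, and it preserves both redundancy and the ratio $A/\|a\|$. So we may assume $U(x_0)=0$. Then $|U|\le3t$ on $I$, and the exponents of $a_{\mathrm{near}}$ satisfy $|\mu_k|\le4t$.

Let $\rho=1/(800t)\le\varepsilon/4$. We claim that
\begin{equation}\label{eq:disc}
M:=\max_{|z-x_0|\le\rho}\|a_{\mathrm{far}}(z)\|\le(C/t)^sA(x_0).
\end{equation}
In type (b), this follows from Equation~\eqref{eq:far} and $A(\re z)\le e^{3st\rho}A(x_0)$. In type (a), $t$ and $\varepsilon$ are absolute constants. The mean value inequality on the disc of radius $\varepsilon/2$ about $z$ gives
\[
\|a(z)\|^2\le\frac{4e^s}{\pi\varepsilon^2}\int_IA(x)^2\,dx\le C^sA(x_0)^2.
\]

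Let $E$ be the shift $Ef(z)=f(z+1/R)$. It multiplies $e^{s\mu z}$ by $e^{\mu/L}$. List the exponents $\mu_k$ of $a_{\mathrm{near}}$, padded with zeros, as $\theta_1,\ldots,\theta_{s-1}$, and set
\[
\mathcal Q=\prod_{k=1}^{s-1}\big(E-e^{\theta_k/L}\big).
\]
Then $\mathcal Qa=\mathcal Qa_{\mathrm{far}}$, and $|e^{\theta_k/L}-1|\le8t/L$. For $0\le r<s$ we have $r/R\le\rho/2$, so Cauchy's estimate gives
\[
\|(E-1)^ra_{\mathrm{far}}(x_0)\|\le R^{-r}\,r!\,(2/\rho)^rM\le(1600\,t/L)^rM.
\]
Expand $\mathcal Q$ in powers of $E-1$ and use Equations~\eqref{eq:disc} and \eqref{eq:good}:
\[
\|\mathcal Qa(x_0)\|\le(1608\,t/L)^{s-1}M\le(C/L)^{s-1}\|a(x_0)\|.
\]
The vector $\mathcal Qa(x_0)$ is a combination of $a(x_0)$ and the values of $a$ at the next $s-1$ grid points, which lie in $I$. The coefficient of $a(x_0)$ has modulus $\exp(\sum_k\theta_k/L)\ge e^{-s}$. So $a(x_0)$ is within $(C/L)^{s-1}\|a(x_0)\|$ of the span of the others.

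In both cases, some good point $j/R$ has $a_j$ within $(C/L)^{s-1}\|a_j\|$ of the span of $s-1$ other vectors $a_i$. By Equation~\eqref{eq:parameters}, $C/L\le5000\,C\ell/N$. If $C_0\ge5000\,C$, the index $j$ is redundant, which contradicts the definition of a good point. \qed

\end{document}
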